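# Instantaneous collapse of crowds in nonsmooth minimal-time mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of minimal-time mean field games with state constraints are known to satisfy a system of PDEs when the maximal speed is Lipschitz continuous. We show that these solutions can be as singular as the dynamics allow. Let the speed be $e^{V(x)}K_0(m_t,x)$, where the interaction $K_0$ is bounded between positive constants and is Lipschitz continuous together with its spatial gradient. In dimension $d\ge2$, take $V$ Baire generic among the functions that are locally $C^{1,\alpha}$ for every $\alpha<1/2$. Then the following holds simultaneously for all bounded $C^{1,1}$ domains, targets, interactions, initial distributions and equilibria. At every positive time, the agents who are neither on the boundary nor in the target occupy a set of Hausdorff dimension at most one. Moreover, the normalized gradient of the value function is undefined on a dense set of space-time. In the plane the exponent $1/2$ is sharp: if $V$ is $C^{1,\alpha}$ with $\alpha>1/2$ and $K_0=1$, then some target and initial distribution give an equilibrium with bounded density on a time interval.

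## I. Introduction

Mean field games (MFGs), introduced by Lasry and Lions [1] and by Huang, Malhamé and Caines [2], describe equilibria of a continuum of rational agents. In the crowd model of Mazanti and Santambrogio [3], each agent tries to reach a target $\Gamma$ in minimal time without leaving a domain $\bar\Omega$. Their speed is bounded by a function $K(m_t,x)$ of their position and of the distribution $m_t$ of the crowd.

Sadeghi Arjmand and Mazanti [4], [5], building on [6], proved that equilibria satisfy an MFG system when $K$ is merely Lipschitz continuous and $\partial\Omega$ is $C^{1,1}$. Their solution is weak in two ways. The distribution $m_t$ is only a measure. Its direction of motion is given by a *normalized gradient* of the value function, which exists along optimal trajectories and is continuous on its domain of definition.

More is known for smoother speeds. Dweik and Mazanti [7] showed that $L^p$ densities propagate when $\Gamma=\partial\Omega$ and, among other assumptions, $K$ is $C^{1,1}$ in space. Under state constraints one expects mass to gather on the walls (compare [8]). It is then natural to ask whether, in the setting of [4], the crowd keeps some diffuse part away from the walls, and whether the normalized gradient is defined on some open set.

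We show that both can fail completely. Our main result, Theorem 5.1, concerns speeds $K=e^{V(x)}K_0(m_t,x)$, in which a fixed terrain $V$ multiplies an interaction $K_0$ with Lipschitz gradient. For a generic terrain of class $C^{1,\alpha}$ for all $\alpha<1/2$, the part of the crowd in $\Omega\setminus\Gamma$ has dimension at most one at every positive time. No smaller dimension is possible if $m_0$ has a density. The terrain is chosen before the domain, the target, the interaction and the initial distribution, and it may be arbitrarily small. Theorem 5.2 shows that, in the plane, no terrain of class $C^{1,\alpha}$ with $\alpha>1/2$ has this property.

For $K_0=1$, these are statements about the metric $e^{-2V}|dx|^2$ and its *geodesic frame*, the union of all minimizing geodesics without their endpoints. The frame has dimension one for our generic $V$, and it has full measure in the plane when $\alpha>1/2$. Individual geodesics of $C^{1,\alpha}$ metrics that fail to minimize locally go back to Hartman and Wintner [9] (see [10]). Zamfirescu [11] showed that the frame of a generic convex surface is meager. Frames of dimension one occur for certain random metrics that are far from Riemannian [12], [13]. We know of no earlier example among $C^1$ Riemannian metrics.

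The construction uses a finely corrugated terrain with wavy ridges. Each trajectory with a direction in a given cone is tangent to the ridges at regular intervals. At each tangency it feels a kick, which reduces the problem to a strongly pinned chain. The behavior of such chains is classical for twist maps: minimizers sit in the wells, are hyperbolic, and form very small sets [14]–[16]. The loss of half a derivative at a tangency also appears in an example of Champagnat and Jabin [17], who proved well-posedness of Newton's equation for bounded $H^{3/4}$ forces. Our planar estimate follows their idea of integrating the force along trajectories. It also uses averaged fields as in [18], and the Kolmogorov–Seliverstov linearization of a maximal function.

Section II describes the model and recalls previous results. Section III constructs the terrains, Section IV treats smoother planar terrains, and Section V draws the consequences for the MFG system.

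*Notation.* Throughout, $d\ge2$, $B_R$ is the closed ball of radius $R$ centered at the origin, and $\nabla$ is the gradient in space. The set $\mathcal P(\bar\Omega)$ of probability measures carries the distance $W_1$. We write $\mathcal H^s_\infty(A)$ for the infimum of $\sum_j(\operatorname{diam}O_j)^s$ over countable open covers of $A$. If this quantity vanishes, the Hausdorff dimension $\dim A$ is at most $s$.

## II. Description of the model and previous results

### A. Equilibria and the MFG system

We use the following hypotheses.

**(H1)** The set $\Omega\subset\mathbb R^d$ is open, bounded and connected, with $C^{1,1}$ boundary, and $\Gamma\subset\bar\Omega$ is closed and nonempty.

**(H2)** The function $K:\mathcal P(\bar\Omega)\times\bar\Omega\to\mathbb R$ is Lipschitz continuous and bounded between two positive constants.

Given $k(t,x)>0$, a Lipschitz curve $\gamma$ is *admissible* if $|\dot\gamma(t)|\le k(t,\gamma(t))$ a.e. The value $\varphi(t_0,x_0)$ is the least time needed to reach $\Gamma$ from $(t_0,x_0)$ along an admissible curve in $\bar\Omega$. The curves attaining it, stopped on arrival, form the set $\operatorname{Opt}(k,t_0,x_0)$.

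A probability measure $Q$ on $C(\mathbb R_+,\bar\Omega)$, with time marginals $m_t$ starting from $m_0$, is an *equilibrium* of $\operatorname{MFG}(K,m_0)$ if $Q$-a.e. $\gamma$ belongs to $\operatorname{Opt}(k,0,\gamma(0))$ for $k(t,x)=K(m_t,x)$.

At a point $(t,x)$ with $x\in\Omega\setminus\Gamma$, the *normalized gradient* $\widehat{\nabla\varphi}(t,x)$ is defined when exactly one unit vector $v$ satisfies
$$\lim_{h\to0^+}\frac{\varphi(t+h,x-hk(t,x)v)-\varphi(t,x)}{h}=-1,$$
and it is then this vector. It is defined similarly on the boundary.

**Proposition 2.1** ([3], [4]). *Under (H1) and (H2), equilibria exist for every $m_0$, and each of them has the following properties.*

*(a) Optimal trajectories exist, $\varphi$ is Lipschitz continuous, and $t+\varphi(t,\gamma(t))$ is constant along an optimal trajectory until it arrives.*

*(b) The normalized gradient exists at interior times of optimal trajectories, and at points of differentiability of $\varphi$ with $x\in\Omega\setminus\Gamma$. It is continuous on its domain.*

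*(c) For $t>0$ and outside $\Gamma$, in the distributional and state-constrained viscosity senses respectively,*
$$\partial_tm_t-\operatorname{div}\big(m_t\,k\,\widehat{\nabla\varphi}\big)=0,\qquad-\partial_t\varphi+k|\nabla\varphi|=1 .$$

### B. Terrains and interactions

Let $\mathcal X$ be the Fréchet space of functions $V:\mathbb R^d\to\mathbb R$ that belong to $C^{1,\alpha}(B_R)$ for every $R$ and every $\alpha<1/2$. By truncation and mollification, $C_c^\infty(\mathbb R^d)$ is dense in $\mathcal X$. We consider $K(\mu,x)=e^{V(x)}K_0(\mu,x)$ under the next hypothesis.

**(H3)** The function $K_0:\mathcal P(\bar\Omega)\times\mathbb R^d\to\mathbb R$ is bounded between two positive constants, and $K_0$ and $\nabla K_0$ are Lipschitz continuous.

Such a $K$ satisfies (H2). Hypothesis (H3) covers the congestion model $K_0(\mu,x)=g\big(\int\chi(x-y)\,d\mu(y)\big)$ with $g>0$ and $\chi$ bounded, both of class $C^{1,1}$.

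For $M\ge1$, let $\mathcal K_M$ be the set of functions $k_0:\mathbb R\times\mathbb R^d\to[1/M,M]$ such that $k_0$ and $\nabla k_0$ are $M$-Lipschitz. This set is invariant under translations and compact for locally uniform convergence.

### C. Fast arcs

Let $k=e^Vk_0$ with $V\in C^1(\mathbb R^d)$ and $k_0\in\mathcal K_M$. An admissible curve $\gamma:[t_1,t_2]\to\mathbb R^d$ is a *fast arc* if no admissible curve in $\mathbb R^d$ that leaves $\gamma(t_1)$ at time $t_1$ reaches $\gamma(t_2)$ before time $t_2$.

An agent who follows a Lipschitz path $c$ at full speed passes through its points at times $\tau$ given by
$$\tau'=|c'|/k(\tau,c).\tag{1}$$
No admissible motion along $c$ is faster. By Grönwall's lemma, the arrival time depends continuously on the data and increases strictly with the departure time.

**Lemma 2.2.** *(a) Subarcs of fast arcs are fast. If $\gamma\in\operatorname{Opt}(k,t_0,x_0)$, $t>t_0$ and $\gamma(t)\in\Omega\setminus\Gamma$, then $\gamma$ is fast on $[t-h,t+h]$ for small $h$.*

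*(b) If $k_j\to k$ locally uniformly, then a uniform limit of fast arcs for $k_j$ on a fixed time interval is a fast arc for $k$.*

*(c) A fast arc satisfies, with $|u|=1$,*
$$\dot\gamma=ku,\qquad\dot u=-\nabla k+(\nabla k\cdot u)u.\tag{2}$$

*Proof.* For (a), time gained on a subarc gives an earlier arrival, by strict monotonicity. For small $h$, competitors on $[t-h,t+h]$ cannot leave $\Omega$.

For (b), the limit is admissible. If it had a strictly faster competitor, we could add two short segments to its path and use (1) to beat the approximating arcs.

Assertion (c) is the Pontryagin Maximum Principle; see [4, Section III-A]. ∎

## III. Concentration of optimal trajectories

Let $E(k)$ be the set of points $\gamma(0)$, where $\gamma$ ranges over the fast arcs defined on a neighborhood of $t=0$. For $v\in\mathbb S^{d-1}$ and $\delta>0$, let $E_M(k,v,\delta)$ be the subset obtained from fast arcs $\gamma:[-1/M,1/M]\to B_M$ with $|u(0)-v|\le\delta$. These subsets increase with $M$. Most of this section is devoted to the following result.

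**Proposition 3.1.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. For each $v\in\mathbb S^{d-1}$, there are smooth functions $V_n\to0$ in $\mathcal X$ such that, for every $M$,*
$$\lim_{n\to\infty}\ \sup_{k_0\in\mathcal K_M}\mathcal H^{1+\epsilon}_\infty\big(E_M(e^{V_n}k_0,v,\delta)\big)=0 .$$

### A. The corrugated terrain

Use coordinates $X=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $v=(1,0)$. Set
$$w=e^{-\sqrt n},\qquad a=nw^{3/2},\qquad\rho=n^{-2},\qquad\psi(x)=\sin x,$$
$$\Phi_l(X)=y_l-\psi(x),\qquad W=a\sum_{l=1}^{d-1}\cos(\Phi_l/w),\qquad V_n(X)=W(X/\rho).$$
The $C^{1,\alpha}$ norm of $V_n$ is $O\big(a(\rho w)^{-1-\alpha}\big)$, so $V_n\to0$ in $\mathcal X$.

In the proof of Proposition 3.1, the constant $C$ and the constants in $O(\cdot)$ depend only on $d$, while $C_M$ may also depend on $M$. We take $\delta\le1/10$ small in terms of $d$, and then $n$ large in terms of $d$, $\delta$ and $M$.

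Fix $k_0\in\mathcal K_M$ and dilate space and time by $1/\rho$. The speed becomes $k=e^{W+U}$, with $U(t,X)=\log k_0(\rho t,\rho X)$. Since $a/w\le\rho$, both $\log k$ and $\nabla U$ are $C_M\rho$-Lipschitz. Also $|\log k|\le C_M$.

Put $I_j=[j\pi,(j+1)\pi]$ and $J_m=\bigcup_{|j|\le m}I_j$. For an arc in the definition of $E_M$, let $\xi$ be the first coordinate of $\gamma(0)$. It lies in one of at most $C_M/\rho$ intervals $I_j$, which we treat separately. After a translation, which at most changes the sign of $\psi$, we may assume $\xi\in I_0$. Let $\mathcal F$ be the resulting family of arcs.

These arcs are defined for $|t|\le n^2/M$, and $|\dot u|\le C_M\rho$ by (2). Hence each contains the graph of a function $y:J_n\to\mathbb R^{d-1}$ with
$$|y'|\le2\delta,\qquad|y''|\le C_M\rho .$$
Let $\tau(x)$ be the time of passage at $(x,y(x))$, so that $\tau(\xi)=0$. Equation (2) gives
$$y''=(1+|y'|^2)(y'\,\partial_x\log k-\nabla_y\log k).$$
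With $f_l=y_l-\psi$ and $S_l=(a/w)\sin(f_l/w)$, this reads
$$y''=F+PS,\tag{3}$$
where, with $\mathbf 1=(1,\dots,1)^{\mathsf T}$,
$$F=(1+|y'|^2)(y'\partial_xU-\nabla_yU)(\tau,x,y),\qquad P=(1+|y'|^2)(\mathrm{Id}+\psi'y'\mathbf 1^{\mathsf T}).$$
The matrix $A=P^{-1}$ satisfies $|A-\mathrm{Id}|+|A'|\le C\delta$.

On the two outer thirds of $I_j$, the derivative $f_l'$ has opposite signs and $|f_l'|\ge3/10$. On the middle third, $1/2\le|f_l''|\le2$. Thus $f_l$ has exactly one critical point $x_{jl}$ in $I_j$. It lies in the middle third, and $|f_l'(x)|\ge|x-x_{jl}|/C$ on $I_j$. Define
$$Z_{jl}=\int_{I_j}e^{if_l/w}\,dx .$$

**Lemma 3.2.** *We have $|Z_{jl}|\ge\sqrt w$ and, for every $g\in H^1(I_j)$,*
$$\Big|\int_{I_j}g\,e^{if_l/w}\,dx-g(x_{jl})Z_{jl}\Big|\le Cw^{3/4}\|g'\|_{L^2(I_j)}.\tag{4}$$

*Proof.* Write $f=f_l$ and $x_*=x_{jl}$. On each side of $x_*$, let $R$ be the primitive of $e^{if/w}$ that vanishes at the corresponding endpoint of $I_j$. Integration by parts gives $|R(x)|\le Cw/|x-x_*|$. Using this bound at distance $\sqrt w$ from $x_*$, we also get $|R|\le C\sqrt w$. Hence $\|R\|_{L^2}\le Cw^{3/4}$. The left-hand side of (4) equals $|\int g'R|$, which proves (4).

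For fixed $L$, the region $|x-x_*|\ge L\sqrt w$ contributes at most $C\sqrt w/L$ to $Z_{jl}$. In the remaining region, $|f''-f''(x_*)|\le L\sqrt w+C_M\rho$. Therefore, uniformly for $|s|\le L$,
$$f(x_*+s\sqrt w)/w=f(x_*)/w+f''(x_*)s^2/2+o(1).$$
Letting $n\to\infty$ and then $L\to\infty$, the Fresnel integral gives
$$|Z_{jl}|/\sqrt w=\sqrt{2\pi/|f''(x_*)|}+o(1),$$
uniformly over the arcs and the indices. The square root is at least $\sqrt\pi$. ∎

### B. Consequences of minimality

The next lemma determines the phase of a fast arc at each tangency with the ridges. It is the only step of the construction that needs more than the differential equation (2).

**Lemma 3.3.** *For every arc of $\mathcal F$ and all $j,l$,*
$$|\operatorname{Im}Z_{jl}|\le C\sqrt w/n,\qquad\operatorname{Re}Z_{jl}\ge\sqrt w/2 .$$

*Proof.* Let $\chi$ be a fixed smooth cutoff, supported in the interior of $I_j$ and equal to $1$ on its middle third. Let $|\lambda|\le2\pi$, and write $c(x)=(x,y(x))$. We choose a vector field $\eta$ along $c$ such that
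$$\eta\cdot u=0,\qquad\nabla\Phi_l\cdot\eta=\lambda w\chi,\qquad\nabla\Phi_m\cdot\eta=0\quad(m\ne l).$$
For $\eta=(-y'\cdot\beta,\beta)$, this is a linear system for $\beta$ with matrix $\mathrm{Id}+\psi'\mathbf 1y'^{\mathsf T}$. It is therefore solvable, with $|\eta|+|\eta'|\le Cw$.

Set $\tilde c=c+\eta$. By (2),
$$u\cdot\eta'=-u'\cdot\eta=|c'|\,\nabla\log k\cdot\eta ,$$
so that $|\tilde c'|=|c'|\big(1+\nabla\log k\cdot\eta+O(w^2)\big)$. It follows that $|\tilde c'|/k(\tau,\tilde c)=\tau'(1+D)$, where
$$D=\log k(\tau,c)-\log k(\tau,\tilde c)+\nabla\log k(\tau,c)\cdot\eta+O(w^2).$$
The contribution of $U$ to $D$ is $O(w^2)$. For that of $W$, we use $\Phi_m(\tilde c)=f_m+\nabla\Phi_m\cdot\eta+O(w^2)$ and $a\le w$. This gives
$$D=a\operatorname{Re}\big[(1-e^{i\lambda\chi}+i\lambda\chi)\,e^{if_l/w}\big]+O(w^2).$$

Let $\tilde\tau$ solve (1) along $\tilde c$ on $I_j$, with the same departure time as $\tau$. Then
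$$(\tilde\tau-\tau)'=h(\tilde\tau-\tau)+\tau'D,\qquad|h|\le C_M\rho .$$
The arc is fast, so $\tilde\tau\ge\tau$ at the right endpoint. Thus $\int_{I_j}\omega D\ge0$, where $\omega$ is any positive multiple of $\tau'(x)\exp\int_x^{(j+1)\pi}h$. The function $\log\omega$ is $1$-Lipschitz for large $n$, and we normalize $\omega(x_{jl})=1$.

Apply (4) with $g=\omega(1-e^{i\lambda\chi}+i\lambda\chi)$. Since $aw^{3/4}\le w^2$, we obtain
$$\operatorname{Re}\big[(1-e^{i\lambda}+i\lambda)Z_{jl}\big]\ge-Cw^2/a=-C\sqrt w/n .$$
The choices $\lambda=\pm2\pi$ give the bound on $\operatorname{Im}Z_{jl}$. The choice $\lambda=\pi$ then gives $\operatorname{Re}Z_{jl}\ge-C\sqrt w/n$. Since $|Z_{jl}|\ge\sqrt w$, the real part must be at least $\sqrt w/2$. ∎

Let $J\subset J_n$ be an interval of length at most $2\pi$, and let $\zeta\in H^1_0(J)$. We extend $\zeta$ by zero and apply Lemmas 3.2 and 3.3. Since $aw^{-1/4}\le w$, this yields
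$$\Big|\int_JS_l\,\zeta\Big|\le Cw\|\zeta'\|_{L^2}.\tag{5}$$

### C. Comparison of two arcs

For two arcs of $\mathcal F$, the second marked by a tilde, set
$$z=\tilde y-y,\qquad\sigma=\tilde\tau-\tau,\qquad\Delta=|\tilde\xi-\xi|,\qquad N_m=\max_{|j|\le m}\|z\|_{H^1(I_j)} .$$
By (1), $|\sigma(\xi)|\le C_M\Delta$ and $|\sigma'|\le C_M(\rho|\sigma|+|z|+|z'|)$. Grönwall's lemma gives
$$\max_{J_m}|\sigma|\le C_M(\Delta+nN_m).$$
Subtracting the two equations (3), we find
$$Az''=\tilde S-S+G,\qquad|G|\le C_M\rho\,(|z|+|z'|+|\sigma|).$$
Let $J\subset J_m$ be an interval of length at most $2\pi$. We multiply the $l$-th component by $\zeta\in H_0^1(J)$ and integrate by parts. Using the bounds on $A$ and the fact that $n\rho\to0$, we get
$$\Big|\int_Jz_l'\zeta'+\int_J(\tilde S_l-S_l)\zeta\Big|\le C(\Delta+\delta N_m)\|\zeta'\|_{L^2}.\tag{6}$$

We first bound the number of essentially different arcs. It is important that the constant below does not depend on $\delta$ or $M$.

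**Lemma 3.4.** *The family $\mathcal F$ can be partitioned into at most $C^n$ classes, in each of which any two arcs satisfy $|z|\le w$ on $J_n$.*

*Proof.* Suppose that $\Delta\le w$, and that $J\subset J_m$ has length $\pi$ or $2\pi$. Let $L$ be the affine function that agrees with $z$ at the endpoints of $J$. Taking $\zeta=z_l-L_l$ in (6), and using (5) for both arcs, we obtain
$$\|z-L\|_{H^1(J)}\le C(w+\delta N_m).\tag{7}$$

First partition $\mathcal F$ according to cells of diameter $w$ for the triple $(\xi,y(0),y(\pi))$. This gives at most $C_M(\rho w)^{-2d}\le e^n$ classes. Within a class, (7) on $I_0$ yields $N_0\le C(w+\delta N_0)$, and hence $N_0\le Cw$.

Fix one arc $y_*$ in the class. The functions $(y-y_*)/w$ lie in a ball of $H^1(I_0)$ whose radius depends only on $d$, and this ball is totally bounded in the uniform norm. We can thus split the class into at most $C$ subclasses in which $|z|\le w$ on $I_0$.

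Now suppose that $1\le m\le n$ and that $|z|\le w$ on $J_{m-1}$ within a class. Each interval $J=I_j\cup I_{j+1}\subset J_m$ contains an interval of length $\pi$ on which $|z|\le w$. By (7), the affine function $L$ is bounded by $C(w+\delta N_m)$ there, and so also in $H^1(J)$. It follows that $N_m\le C(w+\delta N_m)$. Hence $N_m\le Cw$, with a constant independent of $m$.

The same compactness argument on $I_{-m}$ and $I_m$ splits the class into at most $C$ subclasses in which $|z|\le w$ on $J_m$. Induction on $m$ completes the proof. ∎

Arcs of the same class are in fact exponentially close near $I_0$.

**Lemma 3.5.** *If $|z|\le w$ on $J_n$, then $N_0\le C\Delta+C(C\delta)^n$.*

*Proof.* Let $0\le m<n$, let $J\subset J_{m+1}$ have length at most $2\pi$, and let $\zeta\in H^1_0(J)$. We have
$$\tilde S_l-S_l=\frac aw\operatorname{Im}\big[e^{if_l/w}(e^{iz_l/w}-1)\big].$$
Apply (4) with $g=(e^{iz_l/w}-1)\zeta$. The resulting error in $\int(\tilde S_l-S_l)\zeta$ is at most $Caw^{-5/4}N_{m+1}\|\zeta'\|_{L^2}$, and $aw^{-5/4}\le\delta$. Thus (6) becomes
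$$\Big|\int_Jz_l'\zeta'+\sum_j\kappa_{jl}\,z_l(x_{jl})\,\zeta(x_{jl})\Big|\le C(\Delta+\delta N_{m+1})\|\zeta'\|_{L^2}.\tag{8}$$
Here, with $\theta=z_l(x_{jl})/w\in[-1,1]$ and the obvious extension at $\theta=0$, Lemma 3.3 gives
$$\kappa_{jl}=\frac a{w^2}\Big(\frac{\sin\theta}{\theta}\operatorname{Re}Z_{jl}+\frac{\cos\theta-1}{\theta}\operatorname{Im}Z_{jl}\Big)\ge\frac n4 .$$

For $|j|\le m+1$, take $J=I_j$ and let $\zeta$ be the cutoff from the proof of Lemma 3.3. Then (8) gives
$$|z_l(x_{jl})|\le C(\Delta+N_{m+1})/n .$$
Next take $J=[x_{jl},x_{j+1,l}]\subset J_{m+1}$, and let $\zeta$ be $z_l$ minus its affine interpolant on $J$. The sum in (8) vanishes. Together with the bound at the endpoints of $J$, this yields
$$\|z_l\|_{H^1(J)}\le C(\Delta+\delta N_{m+1}).$$
These intervals cover $J_m$, so $N_m\le C\Delta+C\delta N_{m+1}$. We iterate this inequality, using $C\delta\le1/2$ and $N_n\le C$. ∎

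*Proof of Proposition 3.1.* By Lemmas 3.4 and 3.5, there are constants $C_1,C_2$, depending only on $d$, with the following property. The family $\mathcal F$ splits into at most $C_2^n$ classes, in each of which
$$|\tilde\gamma(0)-\gamma(0)|\le C(\Delta+r),\qquad r=(C_1\delta)^n.$$
Cut $I_0$ into at most $C/r$ intervals of length at most $r$, and recall that there were at most $C_M/\rho$ choices for $I_0$. We have covered $E_M$ by at most $C_Mn^2C_2^n/r$ sets of diameter at most $Cr$. Undoing the dilation only decreases the diameters. Therefore
$$\mathcal H_\infty^{1+\epsilon}(E_M)\le C^{1+\epsilon}C_M\,n^2\big(C_2(C_1\delta)^\epsilon\big)^n .$$
It suffices to choose $\delta$ so small that $C_2(C_1\delta)^\epsilon<1$. ∎

### D. Generic terrains

**Theorem 3.6.** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ such that $\dim E(e^Vk_0)\le1$ for every $V\in\mathcal G$ and every $k_0\in\bigcup_M\mathcal K_M$.*

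*Proof.* For each $\epsilon\in\{1,1/2,1/3,\dots\}$, take $\delta$ from Proposition 3.1 and a finite $\delta$-net of $\mathbb S^{d-1}$. For $v$ in this net and $M\in\mathbb N$, let $\mathcal O$ be the set of $V\in\mathcal X$ such that
$$\mathcal H^{1+\epsilon}_\infty\big(E_M(e^Vk_0,v,\delta)\big)<1/M\qquad\text{for all }k_0\in\mathcal K_M .$$

We claim that $\mathcal O$ is open. Otherwise there are $V_j\to V\in\mathcal O$ and $k_{0,j}\in\mathcal K_M$ violating the inequality, and we may assume $k_{0,j}\to k_0$. Cover $E_M(e^Vk_0,v,\delta)$ by open sets with $\sum(\operatorname{diam})^{1+\epsilon}<1/M$, and let $O$ be their union. For each $j$, some arc $\gamma_j$ in the definition of $E_M(e^{V_j}k_{0,j},v,\delta)$ has $\gamma_j(0)\notin O$. By (2), the pairs $(\gamma_j,u_j)$ are uniformly Lipschitz. By Lemma 2.2(b), a subsequential limit gives a point of $E_M(e^Vk_0,v,\delta)\setminus O$, a contradiction.

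To see that $\mathcal O$ is dense, let $V\in C^\infty_c$. Then $e^V\mathcal K_M\subset\mathcal K_{M'}$ for some $M'\ge M$. Proposition 3.1, applied with $M'$, shows that $V+V_n\in\mathcal O$ for large $n$.

Let $\mathcal G$ be the intersection of these countably many sets, which is dense by Baire's theorem. Take $V\in\mathcal G$ and $k_0\in\bigcup_M\mathcal K_M$. Since the sets $E_M(e^Vk_0,v,\delta)$ increase with $M$, they all have zero $\mathcal H^{1+\epsilon}_\infty$ content. For each $\epsilon$, they cover $E(e^Vk_0)$. ∎

Taking $k_0=1$, we see that the geodesic frame of $e^{-2V}|dx|^2$ has dimension one for every $V\in\mathcal G$.

## IV. Smoother terrains in the plane

In this section $d=2$, $1/2<\alpha<1$, and constants depend only on $\alpha$. We consider a time-independent speed $k=1/\nu$. Its fast arcs are the minimizing geodesics of the metric $\nu|dX|$, parametrized by arclength.

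**Proposition 4.1.** *There are $\epsilon,C>0$ with the following property. Suppose that $\nu-1$ has compact support and $\|\nu-1\|_{C^{1,\alpha}}\le\epsilon$. Then there are a point $X_0\in B_1$ and a probability measure $\Pi$ on fast arcs $\gamma:[0,3/4]\to\mathbb R^2$ with $\gamma(0)=X_0$, such that the image of $\Pi\otimes dr|_{[1/4,3/4]}$ under $(\gamma,r)\mapsto\gamma(r)$ has density at most $C$.*

It suffices to treat smooth $\nu$. Indeed, after mollifying $\nu$, the corresponding measures $\Pi$ are tight. A weak limit is concentrated on fast arcs by Lemma 2.2(b), and it satisfies the same density bound. We therefore assume that $\nu$ is smooth.

### A. A stopping time

Geodesics have Euclidean curvature $O(\epsilon)$. For a geodesic graph $y:[0,1]\to\mathbb R$, put $\ell=\sqrt{1+y'^2}$ and $p=\nu y'/\ell$. Then $p'=\nu_y\ell$, and the flow in $x$ preserves the measure $dy\,dp$.

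Let $y_a$ be the geodesic with initial data
$$a=(y(0),p(0))\in\mathcal A=[-1,1]\times[-1/4,1/4].$$
For small $\epsilon$, it is a graph over $[0,1]$ with $|y_a'|\le1/2$. Define
$$G_a(x,h)=\int_0^x\nu_{yy}(s,y_a(s)+h)\,ds,\qquad\Lambda_a(x)=\sup_{0<r\le4}\frac1r\int_{-r}^r\max_{s\le x}|G_a(s,h)|\,dh .$$
The function $\Lambda_a(x)$ is continuous in $(a,x)$, nondecreasing in $x$, and zero at $x=0$.

**Lemma 4.2.** *Let $y$ be a geodesic graph over $[0,1]$ with $|y'|\le1$, and let $z=y-y_a$. If $|z|\le r\le4$ on an interval $J\subset[0,x]$, then*
$$\operatorname{osc}_Jz'\le C_0\,(\epsilon+\Lambda_a(x))\,r .$$

*Proof.* Write $\Lambda=\Lambda_a(x)$. We may assume that $z$ is monotone on $J$. Indeed, if $z'$ vanishes somewhere in $J$, then every point of $J$ is joined to a zero of $z'$ by an interval of monotonicity, and the monotone case bounds $|z'|$ itself.

Put $q=p-p_a$ and $D(s)=\nu_y(s,y(s))-\nu_y(s,y_a(s))$. Then $q'=\ell_aD+O(\epsilon|z'|)$. With $H(s,h)=\int_0^hG_a(s,h')\,dh'$, we have
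$$D=\frac d{ds}H(s,z(s))-G_a(s,z(s))\,z'(s).$$
On $J$, we have $|H(s,z)|\le\Lambda r$. Monotonicity also gives $\int_J|G_a(s,z)z'|\le\Lambda r$. Hence the integral of $D$ over any subinterval of $J$ is at most $3\Lambda r$ in absolute value. Since $\ell_a$ is Lipschitz and $\int_J|z'|\le2r$, an integration by parts yields
$$\operatorname{osc}_Jq\le C(\epsilon+\Lambda)r .$$

Finally, $q=\mu z'+O(\epsilon|z|)$, where
$$\mu=\nu(s,y_a)\int_0^1\big(1+(y_a'+\lambda z')^2\big)^{-3/2}d\lambda,\qquad\tfrac14\le\mu\le2,\qquad|\mu'|\le C\epsilon .$$
Choose $s_*\in J$ with $|z'(s_*)|\le2r/|J|$. Then $|(\mu(s)-\mu(s_*))z'(s_*)|\le C\epsilon r$ on $J$. Therefore $\mu(s)(z'(s)-z'(s_*))=O((\epsilon+\Lambda)r)$. ∎

Set $\lambda_0=1/(8C_0)$, assume $\epsilon\le\lambda_0$, and define
$$T(a)=\max\{x\in[0,1]:\Lambda_a(x)\le\lambda_0\}.$$
In the notation of Lemma 4.2, we then have
$$\operatorname{osc}_Jz'\le\tfrac14\sup_J|z|\qquad\text{for }J\subset[0,T(a)].\tag{9}$$

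### B. Averaging along stopped geodesics

Convolutions below act in the variable $y$, and $\Psi_w=w^{-1}\Psi(\cdot/w)$.

**Lemma 4.3.** *Let $\Psi\in C_c^\infty(-1/2,1/2)$ have integral zero. For $0<w\le1$ and every bounded continuous function $g$,*
$$\int_{\mathcal A}\max_{x\le T(a)}\Big|\int_0^x(\Psi_w*g)(s,y_a(s))\,ds\Big|\,da\le C_\Psi\sqrt{w\log(2/w)}\,\|g\|_\infty .$$

*Proof.* Choose measurably a maximizing point $x(a)\le T(a)$ and the corresponding sign $\varsigma(a)$. The left-hand side equals $\iint gY$, where
$$Y(s,y)=\int_{\mathcal A}\varsigma(a)\,\mathbf 1_{\{s\le x(a)\}}\,\Psi_w(y_a(s)-y)\,da$$
is supported in $[0,1]\times[-2,2]$. It suffices to prove that $\|Y\|_{L^2}^2\le C_\Psi w\log(2/w)$.

The autocorrelation of $\Psi$ has integral zero, so it equals $\Theta'$ for some $\Theta\in C_c^\infty(-1,1)$. Expand the square and use symmetry to assume $x(a)\le x(b)$. With $z=y_b-y_a$, this gives
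$$\|Y\|_{L^2}^2\le2\iint_{\mathcal A^2}\Big|\int_0^{x(a)}w^{-1}\Theta'(z/w)\,ds\Big|\,db\,da .$$

Put $\Xi=\mathbf 1_{\{|z|<w\}}/(w+|z'|)$. Let $J$ be a component of $\{|z|<w\}\cap[0,x(a)]$, and let $v$ be a value of $z'$ on $J$. By (9), $|z'-v|\le w/4$ on $J$. If $|v|\le w$, the integral over $J$ is bounded by $C_\Psi\int_J\Xi$. If $|v|>w$, we write $1=z'/v+(v-z')/v$ and obtain
$$\int_Jw^{-1}\Theta'(z/w)\,ds=\frac1v\big[\Theta(z/w)\big]_{\partial J}+O_\Psi\Big(\frac{|J|}{|v|}\Big).$$
The boundary terms vanish except possibly at $0$ and $x(a)$. Summing over the components, we bound the inner integral by
$$C_\Psi\Big(\int_0^1\Xi\,ds+\Xi(0)+\Xi(x(a))\Big).$$

Where $|z|<w$, the difference $q=p_b-p_a$ satisfies $w+|q|\le C(w+|z'|)$. For fixed $a$ and $s$, the map $b\mapsto(z(s),q(s))$ is injective and preserves area, and $q$ is bounded. Thus $\int_{\mathcal A}\Xi(s)\,db\le Cw\log(2/w)$ for every $s$, which concludes the proof. ∎

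### C. Proof of Proposition 4.1

Take $\phi\in C_c^\infty(-1/4,1/4)$ with integral one, and put $\Psi=(\phi_{1/2}+\phi)'$. Telescoping $\phi_w*\phi_w$ over $w=1,1/2,1/4,\dots$ gives the uniformly convergent expansion
$$\nu_{yy}=\phi'*\phi*\nu_y+\sum_w\Psi_w*g_w,\qquad g_w=w^{-1}(\phi_{w/2}-\phi_w)*\nu_y .$$
The first term is $O(\epsilon)$, and $\|g_w\|_\infty\le C\epsilon w^{\alpha-1}$.

For fixed $w$, set
$$R_a(h)=\max_{x\le T(a)}\Big|\int_0^x(\Psi_w*g_w)(s,y_a(s)+h)\,ds\Big|,$$
and define $R_a^1$ in the same way with $\Psi'$ in place of $\Psi$. Then $|\partial_hR_a|\le R^1_a/w$ a.e. This controls the averages of $R_a$ at scales $r\le w$, and so
$$\sup_{0<r\le4}\frac1r\int_{-r}^rR_a\le C\sum_{\substack{r\ \text{dyadic}\\ w\le r\le4}}\frac1r\int_{-r}^r(R_a+R_a^1).$$
For each $h$, apply Lemma 4.3 to the translate of $g_w$ by $h$. Summing over $r$ and $w$, and using $\alpha>1/2$, we obtain
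$$\int_{\mathcal A}\Lambda_a(T(a))\,da\le C\epsilon+C\epsilon\sum_ww^{\alpha-1/2}\log^{3/2}(2/w)\le C\epsilon .$$
The set $\mathcal A$ has area one, and $\Lambda_a(T(a))=\lambda_0$ whenever $T(a)<1$. For small $\epsilon$, the set $\{T=1\}$ therefore has area at least $1/2$.

Let $T(a)=1$, and let $y$ be a geodesic graph with $|y'|\le1$ and $y(0)=y_a(0)$. Since $\sup|z|\le\sup|z'|$, inequality (9) gives $\operatorname{osc}z'\le|z'(0)|/3$. Hence
$$|z(x)|\ge\tfrac23\,x\,|z'(0)|\qquad(0\le x\le1).\tag{10}$$
A minimizing geodesic between the endpoints of $y_a$ has bounded length and curvature $O(\epsilon)$, so it is such a graph. By (10) at $x=1$, it coincides with $y_a$. Thus $y_a$ is minimizing.

By Fubini's theorem, there is $y_0\in[-1,1]$ such that $\mathcal S=\{p:T(y_0,p)=1\}$ has measure at least $1/4$. Put $X_0=(0,y_0)$. For $p\in\mathcal S$, let $\gamma_p$ be the corresponding geodesic, parametrized by arclength.

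On $\mathcal S\times[1/4,3/4]$, the map $(p,r)\mapsto\gamma_p(r)$ has a Lipschitz inverse with a uniform constant. Indeed, $r$ is the distance from $X_0$ in the metric, so it is a Lipschitz function of the point. The first coordinate of the point is at least $1/8$, so (10) and the bound on the slopes control $p$. We take for $\Pi$ the law of $\gamma_p$ when $p$ is uniform in $\mathcal S$. ∎

## V. The MFG system

We now return to the solutions of the MFG system provided by Proposition 2.1.

**Theorem 5.1.** *Let $d\ge2$, and let $V$ belong to the dense $G_\delta$ set $\mathcal G\subset\mathcal X$ of Theorem 3.6. Let $\Omega$ and $\Gamma$ satisfy (H1), let $K_0$ satisfy (H3), and let $m_0\in\mathcal P(\bar\Omega)$. Every equilibrium of $\operatorname{MFG}(e^VK_0,m_0)$ has the following properties.*

*(a) For every $t>0$, the restriction of $m_t$ to $\Omega\setminus\Gamma$ is concentrated on a set of Hausdorff dimension at most one. If $d=2$, the same holds for its restriction to $\bar\Omega\setminus\Gamma$.*

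*(b) If $m_0$ is absolutely continuous, then $m_t(A)=0$ for every Borel set $A\subset\bar\Omega\setminus\Gamma$ of zero length. The dimension in (a) is then exactly one, unless the restriction vanishes.*

*(c) The normalized gradient is undefined on a dense subset of $(0,\infty)\times(\Omega\setminus\Gamma)$. In particular, $\varphi$ is of class $C^1$ on no nonempty open subset of this region.*

*Proof.* Agents have bounded speed, so $t\mapsto m_t$ is Lipschitz for $W_1$. By (H3), the function $k_0(t,x)=K_0(m_{\max(t,0)},x)$ belongs to some $\mathcal K_M$, and so do its translates in time.

For $t>0$, let $\Upsilon_t$ be the set of points of $\Omega\setminus\Gamma$ visited at time $t$ by an optimal trajectory that started before $t$. By Lemma 2.2(a), $\Upsilon_t\subset E(e^Vk_0(t+\cdot,\cdot))$. Theorem 3.6 gives
$$\dim\Upsilon_t\le1.\tag{11}$$
This proves (a), since $\partial\Omega$ has dimension one when $d=2$.

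For (b), let $\gamma$ be optimal from $(0,x)$, with $x\in\Omega\setminus\Gamma$. Follow its path from $\gamma(h)$, but depart at time $0$ instead of $h$. By (1) and Grönwall's lemma, the arrival time decreases by at least $ch$ for some $c>0$. Hence
$$\varphi(0,\gamma(h))\le\varphi(0,x)-ch$$
for small $h$, and so $\nabla\varphi(0,\cdot)\ne0$ a.e. in $\Omega\setminus\Gamma$.

Since $\varphi$ is Lipschitz, the set $N=t+\varphi(t,A)\subset\mathbb R$ is null. By Proposition 2.1(a), almost every agent located in $A$ at time $t$ started in $\{x\notin\Gamma:\varphi(0,x)\in N\}$. This set is Lebesgue null by the coarea formula, which proves (b).

For (c), suppose that $\widehat{\nabla\varphi}$ is defined on a nonempty open subset $O$ of the region. It is then continuous there. Given $(t,x)\in O$, Peano's theorem provides a $C^1$ solution of
$$\dot\beta=-k\,\widehat{\nabla\varphi}(s,\beta),\qquad\beta(t)=x,$$
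on some interval $[t-h,t]$, with graph in $O$. By the definition of $\widehat{\nabla\varphi}$, the Lipschitz function $s\mapsto s+\varphi(s,\beta(s))$ has zero right derivative, so it is constant. Consequently $\beta$, followed by an optimal trajectory from $(t,x)$, is optimal from $(t-h,\beta(t-h))$. Thus $\Upsilon_t$ contains an open set, contradicting (11). The last assertion follows from Proposition 2.1(b). ∎

In the plane, assertion (a) fails for every smoother terrain.

**Theorem 5.2.** *Let $d=2$, let $\Omega$ be as in (H1), and let $K(\mu,x)=e^{V(x)}$ with $V\in C^{1,\alpha}_{\mathrm{loc}}(\mathbb R^2)$ for some $\alpha>1/2$.*

*(a) There are a one-point target, an initial distribution $m_0$, a time $t_1>0$ and an equilibrium such that $m_t$ has a uniformly bounded density for $0\le t\le t_1$.*

*(b) Almost every point of $\Omega$ is an interior point of an optimal trajectory toward some one-point target.*

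*Proof.* We may assume $\alpha<1$. Fix $x_*\in\Omega$ and rescale space and time around $x_*$ by a small factor $\varrho$. The inverse speed becomes
$$\nu(X)=e^{V(x_*)-V(x_*+\varrho X)} .$$
Multiply $\nu-1$ by a fixed cutoff equal to $1$ on $B_5$. Its $C^{1,\alpha}$ norm is then $O(\varrho)$, so Proposition 4.1 applies for all small $\varrho$. The resulting arcs, and any faster competitors, stay in $B_3$. They are therefore unaffected by the cutoff and by the state constraint.

Take $\Gamma=\{X_0\}$. Draw $\gamma$ according to $\Pi$ and, independently, draw $r$ uniformly in $[1/2,3/4]$. Let $Q$ be the law of the curve $t\mapsto\gamma(\max(r-t,0))$. These curves are optimal, so $Q$ is an equilibrium for its own initial marginal. For $0\le t\le1/4$, the marginal $m_t$ has density at most $4C$. This proves (a).

The compact set $\{\gamma(r):\gamma\in\operatorname{supp}\Pi,\ 1/4\le r\le1/2\}$ lies in $B_2$, has area at least $1/(4C)$, and consists of interior points of optimal trajectories. Such points therefore fill a fixed fraction of every small disc centered at any $x_*\in\Omega$. Lebesgue's density theorem gives (b). ∎

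These results leave three questions open: the endpoint $\alpha=1/2$, the sharpness of the exponent for $d\ge3$, and the dimension of the mass on $\partial\Omega$ for $d\ge3$.
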